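# Quadratic Complements versus Posiforms in Quadratic 0–1 Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bound $C_k$ of Boros, Crama and Hammer certifies $f\le c$, for a quadratic pseudo-Boolean function $f$ of $n$ variables, by writing $c-f$ as a sum of nonnegative *quadratic* functions of $k$ variables each. Allowing summands of any degree, in $d$ variables each, gives the posiform (Sherali–Adams) bound $D_d$. We ask whether a large $k$ can make up for the restriction to quadratic summands.

We prove that it cannot. When the bounds are measured from the average of $f$, the worst ratio of $C_k$ to $D_d$, over all $n$, is of order $\log d$ for all $4\le d\le k$. The lower estimate holds for functions on which $D_d$ is sharp, and it survives the addition of the semidefinite constraint to $C_k$. For $d=4$, a constant relative gap persists up to $k=n/1000$.

## 1 Introduction

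A *posiform* is a polynomial with nonnegative coefficients in the 0–1 variables $x_1,\dots,x_n$ and their complements $\overline x_i=1-x_i$. Any posiform of $c-f$ proves that $c$ is an upper bound on the function $f$. For quadratic $f$, the best bound provable by a quadratic posiform is the roof dual of [15].

This bound can be extended in two ways. Boros, Crama and Hammer [6] write $c-f$ as a sum of nonnegative quadratic functions of at most $k$ variables, and obtain a bound $C_k$. Alternatively, one can use posiforms of degree $d$. This gives a bound $D_d\le C_d$, which is that of Sherali and Adams [18]. The two extensions agree at levels 2 and 3. From level 4 on, the terms of higher degree in a posiform can cancel between different sets of variables. In this paper, we determine how much these cancellations are worth when $k$ may be arbitrarily larger than $d$.

Let $\operatorname{av}(f)$ be the average of $f$ over $\{0,1\}^n$. Our main result is that, for an absolute constant $c>0$ and all $4\le d\le k$,

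$$c\ln d\ \le\ \sup_f\frac{C_k-\operatorname{av}(f)}{D_d-\operatorname{av}(f)}\ \le\ 16\ln d ,\tag{1.1}$$

where $f$ ranges over the nonconstant quadratic functions of any number of variables. Thus raising $k$ beyond $d$ gains at most a constant factor in the worst case.

The functions giving the lower estimate satisfy $D_d=\max f$, and have at most $d\,k^{O(\log\log d)}$ variables. They also defeat the stronger bound $C_k^+$, which includes the semidefinite constraint and corresponds to the exact subgraph hierarchy of [1]. A separate construction gives functions with $D_4=\max f$ for which the ratio is at least $1+1/378$ for all $k\le n/1000$, again even with $C_k^+$.

That $C_k$ can miss a sharp $D_4$ follows from known results. The bicycle odd wheel inequalities of [3] give extremal nonnegative quadratic functions whose graph is a wheel. For their negatives $C_{n-1}$ is not sharp, while $D_4$ is, because wheels have treewidth 3 (see [19]). The relative gap in these examples, however, tends to zero as $k$ grows. The Max-Cut gaps of [7] apply to both hierarchies. For stable sets, the Lasserre hierarchy is known to dominate the exact subgraph hierarchy (see [11]), and the latter stalls on Paley graphs [12]. We know of no earlier result giving a fixed relative gap between one $D_d$ and every $C_k$.

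The upper estimate in (1.1) combines the truncated Gaussian rounding of [8] with the local use of Gaussians in [7]. The lower estimates are the main contribution. They start from the pigeonhole principle on an expander (see [5]), which is locally satisfiable but is refuted by counting. We encode it so that first and second moments reveal nothing about the local solution being used. For (1.1) the encoding uses polynomial secret sharing [17, 4], in the spirit of two-prover zero-knowledge proofs [10]. The final quadratic function is modelled on the logarithmic semidefinite gap of [2] and on the linear consistency constraints of [14].

## 2 Complementation by posiforms

As in [6], let $\mathcal P_k$ be the cone generated by the nonnegative quadratic functions of at most $k$ variables. Let $\mathcal Q_d$ be the cone of functions having a posiform of degree at most $d$. Expanding into minterms shows that $\mathcal Q_d$ is generated by *all* nonnegative functions of at most $d$ variables. Let $\mathcal S$ be the cone generated by the squares of linear functions, where linear functions may have a constant term. For quadratic $f$ and $k,d\ge2$, we put

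$$C_k=\min\{c\mid c-f\in\mathcal P_k\},\qquad D_d=\min\{c\mid c-f\in\mathcal Q_d\},$$

$$C_k^+=\inf\{c\mid c-f\in\mathcal P_k+\mathcal S\}.$$

Both $D_k$ and $C_k^+$ lie between $\max f$ and $C_k$.

**Remark 2.1** *$D_2=C_2$ and $D_3=C_3$.*

The first equality is immediate. For the second, collect the terms of a cubic posiform of $c-f$ into one summand for each triple of variables. A cubic monomial can occur in only one summand, so it does not occur at all.

Our lower bounds on $C_k^+$ come from the following observation.

**Lemma 2.2** *Let $B$ be a positive semidefinite symmetric bilinear form on the linear functions. Suppose that every set of at most $k$ variables has a random 0–1 assignment with $\mathbf E(ll')=B(l,l')$ for all linear functions $l,l'$ of these variables. Then $\lambda(ll')=B(l,l')$ defines a linear functional $\lambda$ on the quadratic functions, and $C_k^+\ge\lambda(f)$.*

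**Proof.** The functional is well defined because $B(x_i,x_i)=B(x_i,1)$. It satisfies $\lambda(1)=1$, and it is nonnegative on $\mathcal P_k$ and on $\mathcal S$. □

Both constructions use the same standard graph.

**Lemma 2.3** *For every positive multiple $m$ of 4 there is a bipartite graph $G$ with $m$ vertices of degree 3 ("pigeons") and $3m/4$ vertices of degree 4 ("holes"), in which every set of at most $m/30$ pigeons can be matched.*

**Proof.** Split the holes into three classes of size $m/4$. Join the pigeons to each class by an independent, uniformly random 4-to-1 map. Fix $s$ pigeons and $s$ holes, with $s_j$ of the holes in class $j$. The probability that these holes include all neighbors of these pigeons is at most $\prod_j(4s_j/m)^s\le(4s/3m)^{3s}$. Hence Hall's condition fails for some set of $s\le m/30$ pigeons with probability at most

$$\sum_{1\le s\le m/30}\binom ms\binom{3m/4}s\Big(\frac{4s}{3m}\Big)^{3s}\le\sum_{1\le s\le m/30}\Big(\frac{16e^2s}{9m}\Big)^s<\sum_{s\ge1}2^{-s}=1.$$

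□

Below, $p$ denotes a pigeon, $h$ a hole, $p\sim h$ their adjacency, and $[\,\cdot\,]$ an indicator.

## 3 Truncation

**Theorem 3.1** *For every quadratic $f$ and all $2\le d\le k$,*

$$C_k-\operatorname{av}(f)\le16\ln d\;\big(D_d-\operatorname{av}(f)\big).$$

**Proof.** It suffices to treat $k=d$. With $s_0=1$ and $s_i=2x_i-1$, we can write

$$f=\operatorname{av}(f)+\sum_{0\le i<j\le n}w_{ij}s_is_j .$$

By linear programming duality (Theorem 4.2 of [6]), there is a linear functional $\lambda$, nonnegative on $\mathcal P_d$, with $\lambda(1)=1$ and $\lambda(f)=C_d$. Put $\rho_{ij}=\lambda(s_is_j)$ and $T=\sqrt{8\ln d}$.

Let $W$ consist of 0 and at most $d$ other indices. The square of a linear function of the corresponding variables belongs to $\mathcal P_d$. So $(\rho_{ij})_{i,j\in W}$ is the covariance matrix of a family of standard Gaussian variables $g_i$. Let $\tilde g_i$ be the point of $[-T,T]$ nearest to $g_i$. If $\varphi$ is the normal density, then

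$$\mathbf E(g_i-\tilde g_i)^2=2\int_0^\infty v^2\varphi(T+v)\,dv\le e^{-T^2/2}=d^{-4}.$$

The number $\epsilon_{ij}=\rho_{ij}-\mathbf E(\tilde g_i\tilde g_j)$ does not depend on $W$, and $|\epsilon_{ij}|\le2d^{-2}$ by the Cauchy–Schwarz inequality.

We define two distributions of the variables indexed by $W$. For the first, given $g$, draw independent signs $\xi_i$ with means $\tilde g_i/T$, and set $s_i=\xi_0\xi_i$. The second has density

$$1+T^{-2}\sum_{i<j,\ i,j\in W}\epsilon_{ij}s_is_j$$

with respect to the uniform distribution. This density is nonnegative, since $\binom{d+1}2\cdot2d^{-2}\le T^2$. Under the average of the two distributions, $\mathbf E(s_is_j)=\rho_{ij}/(2T^2)$ for $i\ne j$.

Both constructions are consistent under passing to subsets of $W$. Their average therefore defines a linear functional on the polynomials of degree at most $d$, which is nonnegative on $\mathcal Q_d$ and equals 1 at 1. Applying it to $D_d-f$ gives

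$$D_d\ge\operatorname{av}(f)+\frac{C_d-\operatorname{av}(f)}{2T^2}.$$

□

## 4 Quartic posiforms

By Remark 2.1, the first degree at which posiforms can be stronger is 4. We show that they are then already out of reach of a linear number of levels.

**Theorem 4.1** *Let $m\ge120$ be a multiple of 4, and $n=31m/4+1$. There is a quadratic function $f$ of $n$ variables with*

$$\operatorname{av}(f)=-\frac{9m}2,\qquad D_4=\max f=0,\qquad C_k^+\ge\frac m{84}\quad\text{for }2\le k\le\frac m{120}.$$

*In particular, $C_k^+-\operatorname{av}(f)\ge(1+\frac1{378})(D_4-\operatorname{av}(f))$ for $2\le k\le n/1000$.*

**Proof.** Take $G$ from Lemma 2.3. A vertex $w$ of degree $r$ gets variables $x_{w,0},\dots,x_{w,r}$, and there is one further variable $z$. Number the edges at each vertex. If $e$ is the $j$-th edge at $w$, put $\delta_{w,e}=x_{w,j}-x_{w,j-1}$. For a vertex $w$ and an edge $e=ph$, let

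$$g_w=\sum_{e\ni w}\delta_{w,e}^2-(x_{w,r}-x_{w,0})^2,\qquad g_e=(\delta_{p,e}-\delta_{h,e})^2 .$$

We define $f=z\psi-g$, where

$$\psi=\sum_p(x_{p,0}+x_{p,3})-\frac{3m}4,\qquad g=2\sum_px_{p,0}x_{p,3}+\sum_hg_h+\sum_eg_e .$$

The averages of $z\psi$ and $g$ are $m/8$ and $m/2+9m/8+3m$, so $\operatorname{av}(f)=-9m/2$.

*The posiform.* The function

$$\tau(a,b,c)=(a-b)^2+(b-c)^2-(a-c)^2=2(b-a)(b-c)$$

belongs to $\mathcal P_3$. Hence so does $g_w=\sum_{j=2}^r\tau(x_{w,0},x_{w,j-1},x_{w,j})$. If $\delta_{p,e}=b-a$ and $\delta_{h,e}=b'-a'$, then

$$g_e+\delta_{h,e}^2-\delta_{p,e}^2=\tau(a,a',b')+\tau(a',b',b)\in\mathcal P_3 .$$

Adding the same relation with $p$ and $h$ exchanged shows that $g_e\in\mathcal P_3$. Thus $g\in\mathcal P_3$, and also

$$g-\psi=\sum_pg_p+\sum_{e=ph}\big(g_e+\delta_{h,e}^2-\delta_{p,e}^2\big)+\sum_h\big(1-(x_{h,4}-x_{h,0})^2\big)\in\mathcal P_3 .$$

Therefore $-f=\overline z\,g+z(g-\psi)\in\mathcal Q_4$. Since $f(0)=0$, we get $D_4=\max f=0$.

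*The random assignments.* A pigeon shares a hole with at most 9 others. So we can color the pigeons with $1,\dots,10$ in such a way that pigeons sharing a hole have different colors. Let $P$ be a set of at most $m/30$ pigeons, and let $M_0$ be a matching that covers exactly these pigeons.

Draw $J\in\{0,\dots,10\}$, with probability $1/21$ for 0 and $2/21$ for each other value, and set $z=[J=0]$. If $J=0$, let $M=M_0$. Otherwise, each pigeon of $P$ of color $J$ picks uniformly one of its two edges outside $M_0$, and $M$ consists of the edges picked. In either case $M$ is a matching. Every edge at a pigeon of $P$ lies in $M$ with probability $1/21$, whatever $M_0$ is.

Draw independent uniform signs $\varepsilon_e$ and $\varepsilon_h$, and assign the variables as follows.

- If the $j$-th edge $e$ at $w$ is in $M$, then $x_{w,i}=(1-\varepsilon_e)/2$ for $i<j$, and $x_{w,i}=(1+\varepsilon_e)/2$ for $i\ge j$.
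- All variables of an uncovered hole $h$ equal $(1+\varepsilon_h)/2$.
- All variables of an uncovered pigeon equal 0.

Every summand of $g$ vanishes at this assignment.

*The moments.* For a linear function $l$, let $l^*(J)$ be its value at the point

$$z=[J=0],\qquad x_{h,i}=\tfrac12,\qquad x_{p,i}=\tfrac12\,[J=0\text{ or }p\text{ has color }J].$$

Suppose that $P$ contains every pigeon whose variables occur in $l$, and all neighbors of every hole whose variables occur in $l$. Then the random value of $l$ is

$$l^*(J)+\frac12\sum_{e\in M}\varepsilon_el_e+\frac12\sum_{h\text{ uncovered}}\varepsilon_hl_h .$$

Here $l_e$ is a fixed signed sum of the coefficients of $l$ at the two ends of $e$, and $l_h$ is the sum of its coefficients at $h$. For two such functions we obtain

$$\mathbf E(ll')=\mathbf E\big(l^*(J)\,l'^*(J)\big)+\frac1{84}\sum_el_el'_e+\frac{17}{84}\sum_hl_hl'_h .$$

The right-hand side is a positive semidefinite form $B(l,l')$, defined for all linear functions and independent of $P$ and $M_0$. A set of $k$ variables requires at most $4k\le m/30$ pigeons in $P$, so Lemma 2.2 applies.

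Each summand of $g$ requires at most four pigeons, hence $\lambda(g)=0$. Moreover, $\lambda(z)=\lambda(z(x_{p,0}+x_{p,3}))=1/21$. Consequently $\lambda(f)=(m-3m/4)/21=m/84$. □

## 5 Secret sharing

To obtain a gap that grows with $d$, we need an encoding of the pigeonhole principle whose gap can be amplified by taking products. Throughout this section, $G$ is the graph of Lemma 2.3 and $m\ge60$.

Let $\mathbf F$ be the field with 8 elements. For each hole $h$, choose four distinct elements $c_{p,h}\in\mathbf F$, one for each $p\sim h$. A *secret* is a vector $\sigma=(\sigma_h)$ over $\mathbf F$. It *serves* $p$ if $\sigma_h=c_{p,h}$ for some $h\sim p$. By Lemma 2.3, any $m/30$ or fewer pigeons are served by a common secret.

Let $\Gamma=(\mathbf F\setminus\{0\})^2$. By a *line* we mean one of the 14 lines $X=\alpha$ or $Y=\alpha$ with $\alpha\neq0$. For such a line $L$, let $Z_L$ be $1-X/\alpha$ or $1-Y/\alpha$, respectively. Thus $Z_L$ vanishes on $L$ and equals 1 at the origin.

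We define a set $U$ of *nodes*, each node $u$ having a set $A_u$ of *labels*.

- For each hole $h$ and each $\xi\in\Gamma$ there is a node $(h,\xi)$, with label set $\mathbf F$.
- For each pigeon $p$ and each line $L$ there is a node $(p,L)$. Its labels are the 5-tuples $((s_h)_{h\sim p},q,q')$ of univariate polynomials on $L$ with $\deg s_h\le2$ and $\deg q,\deg q'\le5$, such that $\prod_{h\sim p}(s_h-c_{p,h})=Xq+Yq'$ on $L$.

Every node has at most $R=8^{21}$ labels. There are two kinds of *constraints*.

- If $L$ and $L'$ cross, the labels of $(p,L)$ and $(p,L')$ take the same five values at the crossing point.
- If $h\sim p$ and $\xi\in L\cap\Gamma$, the label of $(h,\xi)$ equals the value $s_h(\xi)$ in the label of $(p,L)$.

Each constraint has the form $\pi(\ell_u)=\pi'(\ell_v)$, for the labels of two nodes $u,v$ and two maps $\pi,\pi'$ into a common set. There are $343m$ constraints, and $14m\le|U|\le51m$.

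Let $U_p$ consist of the 14 nodes of $p$ and the $3\cdot49$ nodes of its holes. These 161 nodes are connected by the constraints among them.

The labels of the nodes of a hole form a function on $\Gamma$. It has a unique interpolating polynomial of degree at most 6 in each variable. We call the value of this polynomial at the origin the *decoded value* $\sigma_h$.

**Lemma 5.1** *If a labeling of $U_p$ satisfies all constraints within $U_p$, then the decoded values serve $p$.*

**Proof.** The labels of the nodes of $p$ define five functions on $\Gamma$. Let $S_h$ $(h\sim p)$, $Q$ and $Q'$ be their interpolating polynomials. The degree bounds hold on all seven rows and all seven columns. Hence $S_h$ has degree at most 2, and $Q,Q'$ have degree at most 5, in each variable. The two sides of

$$\prod_{h\sim p}(S_h-c_{p,h})=XQ+YQ'\tag{5.1}$$

therefore have degree at most 6 in each variable. They agree on $\Gamma$, so they are equal as polynomials. Now evaluate at the origin, where $S_h$ takes the decoded value. □

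The next lemma says that pairs of labels carry no information about the secret.

**Lemma 5.2** *There is a positive semidefinite matrix $\Lambda$, indexed by the pairs (node, label), with the following property. Every set of at most $m/30$ nodes has a random labeling which satisfies all constraints among these nodes, and in which any nodes $u,v$ of the set receive the labels $\ell,\ell'$ with probability $\Lambda(u,\ell;v,\ell')$.*

**Proof.** Choose a secret $\sigma$ serving every pigeon that has a node in the set. Independently for each $h$, draw $S_h$ uniformly among the polynomials of total degree at most 2 with $S_h(0,0)=\sigma_h$. For a served pigeon $p$, the left-hand side $F_p$ of (5.1) has total degree at most 6 and vanishes at the origin. So (5.1) has solutions $(Q,Q')$ of total degree at most 5. Draw one uniformly, independently for each pigeon. Label the nodes by restricting these polynomials to lines and points. All constraints are then satisfied.

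Consider two nodes, lying on lines $L$ and $L'$ (for a point, take its row), and put $Z=Z_LZ_{L'}$. Let $\sigma'$ be another secret serving the pigeons of these two nodes. The substitution

$$S_h\mapsto S_h+(\sigma'_h-\sigma_h)Z$$

carries the distribution for $\sigma$ to that for $\sigma'$. It changes $F_p$ by a multiple of $Z$ that vanishes at the origin, hence by $Z(XT+YT')$ with $\deg T,\deg T'\le3$. Translation by $(ZT,ZT')$ is then a bijection between the old and the new solutions of (5.1). None of these changes affects the restrictions to $L$ and $L'$. So the joint distribution of the two labels does not depend on the secret, and it defines $\Lambda$.

It remains to show that $\Lambda$ is positive semidefinite. For a function $\phi$ of the label of a node on $L$, let $\phi^*$ be its conditional expectation given all the $S_h$. The preceding argument, with $Z=Z_L$ and $\deg T,\deg T'\le4$, shows that $\phi^*$ depends only on the restrictions of the $S_h$ to $L$. Adding multiples of $Z_L$ changes the secret arbitrarily while preserving these restrictions. Hence $\phi^*$ is defined for every family $(S_h)$, whether or not its secret serves the pigeon. For two such functions,

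$$\mathbf E(\phi\phi')=\mathbf E(\phi^*\phi'^*)+\mathbf E\big((\phi-\phi^*)(\phi'-\phi'^*)\big).$$

The restrictions of the $S_h$ to two lines have the same distribution for all secrets. So the first term can always be computed with $\sigma=0$, and these terms form a Gram matrix. By conditional independence, the second term vanishes unless both nodes belong to the same pigeon. For each pigeon, the second terms can be computed with one secret serving it, and they too form a Gram matrix. □

We next express the counting argument as a sum of local inequalities. Let $\mathcal H$ be a Euclidean space, and give each node a vector $a_u\in\mathcal H^{A_u}$. With logarithms to base 2, put

$$\|a\|^2=\sum_\ell\|a(\ell)\|^2,\qquad\operatorname{Ent}(a)=\sum_{\ell:\,a(\ell)\neq0}\|a(\ell)\|^2\log\frac{\|a\|^2}{\|a(\ell)\|^2}.$$

For a map $\pi$ on labels, let $(\pi a)(b)=\sum_{\pi(\ell)=b}a(\ell)$. The *violation* of a constraint is $\|\pi a_u-\pi'a_v\|^2$, and $V$ denotes the sum of all violations. We write $F\preceq F'$ if $F'-F$ is a sum of nonnegative functions, each depending on the vectors of at most 161 nodes.

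**Lemma 5.3** *There is an absolute constant $\eta>0$ such that, for every $m$ and $\mathcal H$,*

$$\eta\sum_u\|a_u\|^2\ \preceq\ \sum_u\operatorname{Ent}(a_u)+V .$$

**Proof.** Let $\ell_u$ be the first label, in a fixed order, that maximizes $\|a_u(\ell)\|$. Let $a_u^*$ be obtained from $a_u$ by setting all other entries to zero. Each of those entries has squared norm at most $\|a_u\|^2/2$, so

$$\|a_u-a_u^*\|^2\le\operatorname{Ent}(a_u).\tag{5.2}$$

Let $\sigma_h$ be decoded from the labels $\ell_u$. Let $\rho_h=\|a_u\|^2$ for one fixed node $u$ of $h$, and put

$$\Psi_{p,h}=\rho_h\big([\sigma_h=c_{p,h}]-\tfrac14\big).$$

The four elements $c_{p,h}$ at a hole are distinct, and therefore

$$\sum_{p\sim h}\Psi_{p,h}\le0\qquad\text{for each }h.\tag{5.3}$$

Let $\nu_p=\max_{u\in U_p}\|a_u\|$, and let $\Delta_p$ be the sum of the entropies and violations within $U_p$. Define $\theta$ and $\gamma$ by $\theta=(2\sqrt R+1)\sqrt\gamma=1/(16\cdot161)$. We claim that

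$$\frac{\nu_p^2}8\le\frac{\Delta_p}\gamma+\sum_{h\sim p}\Psi_{p,h}\qquad\text{for each }p.\tag{5.4}$$

If $\Delta_p\ge\gamma\nu_p^2$, this follows from $\Psi_{p,h}\ge-\nu_p^2/4$.

Suppose that $\Delta_p<\gamma\nu_p^2$. By (5.2) and $\|\pi a\|\le\sqrt R\,\|a\|$, every constraint within $U_p$ satisfies

$$\|\pi a_u^*-\pi'a_v^*\|\le\theta\nu_p .\tag{5.5}$$

In particular, $\|a_u^*\|$ and $\|a_v^*\|$ differ by at most $\theta\nu_p$. Some node has $\|a_u^*\|\ge(1-\theta)\nu_p$, and $U_p$ is connected, so $\|a_u^*\|\ge\frac{15}{16}\nu_p$ throughout $U_p$. Now (5.5) forces $\pi(\ell_u)=\pi'(\ell_v)$ for each constraint. By Lemma 5.1 the decoded values serve $p$. Hence

$$\sum_{h\sim p}\Psi_{p,h}\ge\Big(\frac{15}{16}\Big)^2\nu_p^2-\frac34\nu_p^2\ge\frac{\nu_p^2}8,$$

which proves (5.4).

Each of the inequalities (5.3) and (5.4) involves at most 161 nodes. Adding them all gives $\gamma\sum_p\nu_p^2\preceq8\sum_p\Delta_p$. Every node lies in at least one and at most four of the sets $U_p$, so

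$$\sum_u\|a_u\|^2\preceq161\sum_p\nu_p^2,\qquad\sum_p\Delta_p\preceq4\Big(\sum_u\operatorname{Ent}(a_u)+V\Big).$$

We can take $\eta=\gamma/(32\cdot161)$. □

## 6 Sharpness of the logarithmic factor

**Theorem 6.1** *There are absolute constants $c,c'>0$ such that, for all $d\ge4$ and $k\ge2$, some quadratic function $f$ of at most $d\,k^{c'\ln\ln d}$ variables satisfies*

$$\operatorname{av}(f)=0,\qquad D_d=\max f=1,\qquad C_k^+\ge c\ln d .$$

Together with Theorem 3.1, this proves (1.1), for $C_k$ as well as for $C_k^+$. The proof needs two more lemmas.

The first amplifies Lemma 5.3. Consider the system whose nodes are the tuples $\mathbf u=(u_1,\dots,u_t)\in U^t$, with label sets $A_{\mathbf u}=\prod_iA_{u_i}$. A constraint of this system joins two tuples that agree outside one position $i$, and whose $i$-th entries are joined by a constraint $\pi(\ell_u)=\pi'(\ell_v)$. Its maps apply $\pi$ and $\pi'$ in position $i$, and the identity elsewhere. We use $V$ and $\preceq$ for this system as before, now with real vectors $a_{\mathbf u}\in\mathbf R^{A_{\mathbf u}}$.

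**Lemma 6.2** *$\displaystyle\eta t\sum_{\mathbf u}\|a_{\mathbf u}\|^2\preceq\sum_{\mathbf u}\operatorname{Ent}(a_{\mathbf u})+V$.*

**Proof.** Fix $i$, the nodes $u_j$ for $j\ne i$, and labels $\ell_1,\dots,\ell_{i-1}$. As $u_i$ ranges over $U$, the slices

$$\ell\mapsto a_{\mathbf u}(\ell_1,\dots,\ell_{i-1},\ell,\cdot)$$

form a family of vectors with entries in $\mathcal H=\mathbf R^{A_{u_{i+1}}\times\dots\times A_{u_t}}$. Apply Lemma 5.3 to this family, and sum over everything that was fixed.

The squared norms add up to $t\sum\|a_{\mathbf u}\|^2$, and the violations add up to $V$. For each $\mathbf u$, the entropies of the slices add up to $\operatorname{Ent}(a_{\mathbf u})$, by the chain rule for entropy. □

For a real vector $a$ and an integer $K\geq1$, let $a'$ be obtained from $a$ by setting to zero its $K$ entries of largest absolute value (all entries, if there are fewer). The block argument in the next proof follows [16].

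**Lemma 6.3** *For every finite nonempty set $A$ there is $\Omega\subseteq\{-1,1\}^A$, with $|\Omega|\le(|A|+1)^216^K$, such that*

$$\max_{\omega\in\Omega}\langle a,\omega\rangle\ge\tfrac12\sqrt K\,\|a'\|\qquad\text{for all }a\in\mathbf R^A .$$

**Proof.** Sort the entries of $a$ by decreasing absolute value, and deal them cyclically into $K$ blocks. Each block has squared norm at least $\|a'\|^2/K$.

For uniform $\omega\in\{-1,1\}^A$, the contribution $\zeta$ of a block to $\langle a,\omega\rangle$ is symmetric, and $\mathbf E\zeta^4\le3(\mathbf E\zeta^2)^2$. By the Paley–Zygmund inequality, $\zeta\ge\frac12(\mathbf E\zeta^2)^{1/2}$ with probability at least $3/32>1/16$. The blocks are independent. So the halfspace $\langle a,\omega\rangle\ge\frac12\sqrt K\|a'\|$ has probability at least $16^{-K}$.

Halfspaces cut out at most $2^{(|A|+1)^2}$ different subsets of $\{-1,1\}^A$ (see [9]). A sample of $(|A|+1)^216^K$ independent points misses a given subset of probability at least $16^{-K}$ with probability at most $e^{-(|A|+1)^2}$. Hence some sample meets all the required halfspaces. □

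**Proof of Theorem 6.1.** Let $m=60(k+1)$ and $\kappa=2\log R/\eta$. For an integer $K\ge64\kappa$, put

$$\beta=\frac{16\kappa}K\le\frac14,\qquad t=\Big\lceil\frac{2(1+\log K)}\eta\Big\rceil,\qquad N=R^t=K^{O(1)} .$$

All implied constants below are absolute. For each $\mathbf u\in U^t$, take $\Omega_{\mathbf u}$ from Lemma 6.3, applied to $A_{\mathbf u}$.

*The function.* We use real quantities $z$, $a_{\mathbf u}(\ell)$ for $\ell\in A_{\mathbf u}$, and $y_{\mathbf u,\omega}$ for $\omega\in\Omega_{\mathbf u}$. Each of them stands for the average of $2x_i-1$ over its own block of $r$ binary variables, where the even number $r$ is chosen below. So all of them lie in $[-1,1]$. Define

$$P_{\mathbf u}=\sum_{\omega\in\Omega_{\mathbf u}}\big(y_{\mathbf u,\omega}-z-\langle a_{\mathbf u},\omega\rangle\big)^2,$$

$$f=\beta z+|U|^{-t}\Big(\sum_{\mathbf u}\big(\|a_{\mathbf u}\|^2-P_{\mathbf u}\big)-V\Big).$$

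This is a quadratic function of the binary variables.

Under the uniform distribution, the real quantities are independent, with mean 0 and variance $1/r$. There are at most $25t|U|^t$ constraints. Hence

$$|\operatorname{av}(f)|\le\frac1r\Big(N+(N+2)(N+1)^216^K+50tN\Big).$$

We can thus choose $r=2^{O(K)}$ so that $|\operatorname{av}(f)|\le\beta$.

*The posiform.* From now on, the summands in $\preceq$ may also depend on $z$ and on the quantities $y_{\mathbf u,\omega}$ of their nodes. Each summand then depends on at most

$$d_0=r\big(1+161(N+(N+1)^216^K)\big)=2^{O(K)}$$

binary variables.

Separating the $K$ largest entries from the rest gives

$$\operatorname{Ent}(a_{\mathbf u})\le(1+\log K)\|a_{\mathbf u}\|^2+t\log R\;\|a'_{\mathbf u}\|^2 .$$

Insert this in Lemma 6.2, and use $\eta t/2\ge1+\log K\geq 1$. We obtain

$$\sum_{\mathbf u}\|a_{\mathbf u}\|^2\preceq\kappa\sum_{\mathbf u}\|a'_{\mathbf u}\|^2+V .\tag{6.1}$$

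Since $y_{\mathbf u,\omega}\le1$, Lemma 6.3 yields $\frac12\sqrt K\|a'_{\mathbf u}\|\le1-z+\sqrt{P_{\mathbf u}}$. As $0\le1-z\le2$, it follows that

$$\kappa\|a'_{\mathbf u}\|^2\le\frac{8\kappa}K\big((1-z)^2+P_{\mathbf u}\big)\le\beta(1-z)+P_{\mathbf u}.\tag{6.2}$$

By (6.1) and (6.2), $f\preceq\beta$, and so $\beta-f\in\mathcal Q_{d_0}$. The value $\beta$ is attained by taking $z=1$, all $y_{\mathbf u,\omega}=1$ and all $a_{\mathbf u}=0$. Therefore $D_{d_0}=\max f=\beta$.

*The moments.* Given a label $\ell$ of $\mathbf u$, let $a_{\mathbf u}$ be the unit vector of $\ell$, and let $y_{\mathbf u,\omega}=\omega(\ell)$. Always let $z=0$. Represent each of the values $-1,0,1$ by a fixed pattern of $r$ bits.

In this way, every binary variable becomes a function of the label of one node. We attach the variables of $z$, and the constant 1, to an arbitrary fixed node. Extending linearly, each linear function $l$ gives a vector $\phi_l$ indexed by the pairs (node, label) of the product system. Put

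$$B(l,l')=\phi_l^{\mathsf T}\Lambda^{\otimes t}\phi_{l'} .$$

This form is positive semidefinite, because $\Lambda$ is.

A set of $k$ variables, together with the constant, involves at most $k+1\le m/30$ nodes of $U$ in each position. Label these nodes by Lemma 5.2, independently in the $t$ positions. The resulting assignment satisfies $\mathbf E(ll')=B(l,l')$, so Lemma 2.2 applies.

Each of $z$, $\|a_{\mathbf u}\|^2$, $P_{\mathbf u}$ and the violations involves at most two nodes besides the fixed one. Its value under $\lambda$ is therefore its expectation under such a labeling. There $z=0$, $\|a_{\mathbf u}\|^2=1$, $P_{\mathbf u}=0$, and the violation is zero. Hence $C_k^+\ge\lambda(f)=1$.

*Conclusion.* The function $f$ is not constant, and we have shown that

$$0<\max f-\operatorname{av}(f)\le2\beta,\qquad C_k^+-\operatorname{av}(f)\ge1-\beta\ge\tfrac34 .$$

After a shift and a positive scaling,

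$$\operatorname{av}(f)=0,\qquad D_{d_0}=\max f=1,\qquad C_k^+\ge\frac{3K}{128\kappa}.$$

For $d$ above an absolute constant, we can choose $K$ of order $\ln d$ with $d_0\le d$. Then $t=O(\ln\ln d)$, and the number of variables is at most $d_0|U|^t\le d\,(51m)^t\le d\,k^{c'\ln\ln d}$. For the remaining values of $d$, decrease $c$ so that $c\ln d\le1$, and take $f=2x_1-1$. □

Two questions remain. First, the level in Theorem 6.1 is a power of the number of variables, while in Theorem 4.1 it is linear. We do not know whether a ratio of order $\log d$ persists at a level $k=\delta n$, with $\delta>0$ depending only on $d$.

Second, for Max-Cut with nonnegative weights, taking the signs of the Gaussians in Section 3 gives $D_d\ge0.878\,C_d$, by the estimate of [13]. We do not know whether the Goemans–Williamson constant remains the best possible when $d$ is large and $C_d$ is replaced by $C_k$ with $k$ much larger than $d$.
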